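# Gradient Parametric Mean Shift Can Converge to a Nondegenerate Saddle from an Open Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Arora and Ahuja compute their kernel maximum likelihood (KML) estimator either by reweighted least squares or by gradient ascent with a closed-form step size. They state that both iterations converge to a local maximum. We show that for the gradient iteration this cannot be rescued by using a Gaussian kernel, starting at random and disregarding degenerate critical points. For every $C^\infty$ kernel with a convex profile and every number $m\ge 11$ of parameters, we construct data on which an open set of starting points converges to a nondegenerate saddle. Such data exist for every fixed damping of the step. For the undamped step and any given starting density, the data can be chosen so that the saddle is reached with probability arbitrarily close to one. If the kernel is analytic, reweighted least squares reaches the same saddle with probability zero. The data are specially tuned, and we make no claim about generic data.

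## 1 Introduction

Robust fitting of a parametric image model leads to a nonconcave objective, which is usually maximized by local ascent from several starting points. Singh, Arora and Ahuja [1] give two ascent methods for the KML objective. The first maximizes a quadratic minorant. The second maximizes that minorant only along the gradient, which avoids matrix inversion, and they choose it for their experiments as the more stable method. Their Theorems 9 and 10 assert convergence to a local maximum from any start.

Some exceptions are unavoidable. An iteration may start at a saddle, and a degenerate critical point, such as that of $x^3$, can attract an open set. The guarantee one would expect is that a random start almost surely avoids nondegenerate saddles. This paper shows that the gradient method of [1] has no such guarantee.

Existing convergence results concern other questions. Yamasaki and Tanaka prove convergence of the objective values for reweighted kernel regression [2], and convergence of ordinary mean shift to a critical point under a Łojasiewicz condition [3]. Almost sure avoidance of strict saddles was proved for small constant steps by Lee et al. [4], who left adaptive steps open. Muşat and Boumal prove it for a stabilized Armijo rule [5] and for certain prescribed step schedules [6]. These proofs rest on a local fact: the orbits that stay near the saddle form a null set.

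Failures of avoidance are also known. In [5, Remark 6], one step collapses an open set onto a saddle that is still avoided locally. In [7, Proposition 7.3], the problem is nonsmooth and strict complementarity fails. In our example the local fact itself is false, although the objective can be analytic and the step size is an analytic function of the current point away from critical points. We know of no published example of this kind.

We prove three results.

(A) In each dimension $m\ge11$, there is a polynomial with a nondegenerate saddle that attracts open sets arbitrarily close to it, under gradient ascent with step size $|\nabla f|^2/\nabla f^TA_0\nabla f$ for a constant positive definite $A_0$ (Theorem 7).

(B) For $m\ge 11$ and every smooth kernel with a convex profile, suitable data reproduce this behavior in KML estimation. Without damping, data adapted to a given starting density make the failure probability as close to one as desired (Theorem 9).

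(C) For analytic kernels, reweighted least squares avoids that saddle from almost every start (Theorem 9).

The attracted sets are wandering domains, and the construction borrows several ideas from dynamics. Colli and Vargas [8] and Berger and Biebler [9] obtain wandering domains from successive homoclinic returns. Peters and Vivas [10] use a resonance between a contracting and an expanding multiplier, with return times that double, to obtain wandering disks. Cancelling a growing mode by a small perturbation that is later amplified is in the spirit of Millionshchikov's rotation method [11]. The task here is to contract every direction, including the unstable one, when the iteration must remain a gradient step and only finitely many coefficients can be chosen.

Section 2 defines the iterations. Section 3 constructs the polynomial, and Section 4 realizes it by regression data.

## 2 Parametric Mean Shift

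**Definition 1 (Smooth Kernel with Convex Profile)** *This is an even, integrable, $C^\infty$ function $K\ge0$, not identically zero, whose weight function $\omega(r)=-K'(r)/r$ is nonnegative and nonincreasing in $|r|$.*

The Gaussian kernel is an example. The function $\omega$ is smooth and $\omega(0)=-K''(0)>0$. Since $\int_0^{|r|}s\,\omega(s)\,ds\le K(0)$, we have
$$\omega(r)\le 2K(0)/r^2. \tag{1}$$

We fit the model $Y\approx\mathbf t^T\theta$ to finitely many observations $(\mathbf t_i,Y_i)\in\mathbb R^m\times\mathbb R$, with equal spatial weights. Our data will have mean zero, so the centering of residuals in [1] has no effect. We take bandwidth one. Bandwidth $h$ is covered by multiplying all the data by $h$. With $r_i=Y_i-\mathbf t_i^T\theta$, put
$$F(\theta)=\sum_iK(r_i),\qquad b(\theta)=\nabla F(\theta)=\sum_i\omega(r_i)r_i\mathbf t_i,\qquad A(\theta)=\sum_i\omega(r_i)\mathbf t_i\mathbf t_i^T .$$

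**Definition 2 (The Two Iterations)** *The least squares iteration is $\theta\mapsto\theta+A^{-1}b$. The gradient iteration with damping $\sigma\in(0,1]$ is*
$$\theta\mapsto\theta+\sigma\,\frac{|b|^2}{b^TAb}\,b, \tag{2}$$
*with critical points left fixed.*

For $\sigma=1$ these are the iterations of Theorems 9 and 10 in [1]. Neither changes when $F$ and $A$ are multiplied by the same positive constant. A *nondegenerate saddle* is a critical point whose Hessian is invertible and indefinite.

## 3 A Saddle That Attracts Open Sets

Fix $m\ge11$. Number the coordinates $0,\dots,m-1$, and write $y=9$ and $u=10$.

Our orbits approach the saddle along axis $0$, on which the objective is nearly flat and the steps are long. These steps make a stiff coordinate $j\in\{1,\dots,8\}$ grow. As it grows the step shortens, until one step removes that coordinate. We call this event a *passage*. Each passage seeds the next stiff coordinate and so determines when the next passage occurs. The unstable coordinate $u$ is copied into $y$ during one passage. The copy grows faster than $u$ and cancels it during the next passage.

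### 3.1 The Quadratic Model

Let $\alpha$ be large, and then let $N$ be a sufficiently large multiple of $15!$. For a number $M\in[11/2,8]$ chosen below, set
$$\Lambda=M^{1/3},\qquad\gamma=\Lambda^{-1/N},\qquad \Lambda_u=\Lambda,\qquad \Lambda_a=-M\quad(a\ge1,\ a\ne u).$$
Let $A_0=\mathrm{diag}(1,\alpha,\dots,\alpha)$. Let $H$ be diagonal, with entries $H_0=\gamma-1$ and $H_a=\gamma\Lambda_a-1$ for $a\ge1$. Then $1/2<H_u<1$, and all other diagonal entries lie in $(-9,0)$.

Put $k(b)=b^Tb/b^TA_0b$. For $f(\theta)=\frac12\theta^TH\theta+P(H\theta)$, the iteration $\theta\mapsto\theta+k(\nabla f)\nabla f$ becomes, in the variable $x=H\theta$,
$$\Phi_P(x)=x+k(b)Hb,\qquad b=x+H\nabla P(x).$$

We also use coordinates $(\ell,z)$ defined by $x=e^\ell(1,z)$. Distances between orbits are measured in these coordinates. The unperturbed map is $\Phi_0(\ell,z)=(\ell+\log\mu_0(z),T(z))$, where
$$T_a(z)=\mu_a(z)z_a,\qquad \mu_0=1+kH_0,\qquad \mu_a=\frac{1+kH_a}{\mu_0},\qquad k=\frac{1+\sum z_a^2}{1+\alpha\sum z_a^2}.$$
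In particular $\mu_0(0)=\gamma$ and $\mu_a(0)=\Lambda_a$.

**Lemma 3 (A Returning Orbit)** *For all large $\alpha$ and $N$, there are $M\in[11/2,8]$ and nonzero numbers $w_t\to0$, $t\ge0$, such that for $1\le j\le8$:*

1. *$T(w_{t+1}e_j)=w_te_j$ and $\mu_j(w_0e_j)=0$.*
2. *At $w_te_j$ with $t\ge1$, we have $|1+kH_j|>3$, and the map $z_j^2\mapsto T_j^2$ on axis $j$ has derivative greater than $1$.*
3. *$\prod_{t\ge0}\big(\mu_0(w_te_j)/\gamma\big)=\gamma^{-9/8}$.*

*Proof.* On axis $j$ put $s=\alpha z_j^2$, and let $S$ be the induced map of $s$. For now, treat $\gamma$ as an independent parameter. In the limiting case $1/\alpha=0$, $\gamma=1$, we have
$$k=\frac1{1+s},\qquad 1+kH_j=\frac{s-M}{1+s},\qquad S(s)=\frac{s(M-s)^2}{(1+s)^2}.$$
The multiplier $1+kH_j$ has a simple zero at $s_0=M$, and its modulus is at least $10/3$ on $[0,1/2]$. On that interval $sS'/S\ge1-\frac15-\frac23=\frac2{15}$, so $S'\ge\frac{100}9\cdot\frac2{15}>1$. Also $S(1/2)=\frac29(M-\frac12)^2>s_0$.

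Hence, for $(1/\alpha,\gamma)$ near $(0,1)$, the zero $s_0$ persists, the inequalities in item 2 hold on $[0,1/2]$, and there are unique $s_{t+1}\in(0,1/2)$ with $S(s_{t+1})=s_t$. They satisfy $s_{t+1}<s_t/9$. Choosing signs in $w_t=\pm\sqrt{s_t/\alpha}$ gives items 1 and 2.

The series
$$\Sigma=\sum_{t\ge0}\frac{\log(\mu_0(w_te_j)/\gamma)}{\log(1/\gamma)}$$
converges uniformly and extends continuously to the limiting case, where it equals $\sum s_t/(1+s_t)$. In that case:

- For $M=11/2$ we have $S(2/5)<M$, so $\Sigma>\frac{11}{13}+\frac27>\frac98$.
- For $M=8$ we have $S(1/5)>M$, so $\Sigma<\frac89+\frac15\cdot\frac98<\frac98$.

Both inequalities persist for large $\alpha$ and $N$ with $\gamma=M^{-1/(3N)}$. The intermediate value theorem gives an $M$ with $\Sigma=9/8$. □

Since every $|\Lambda_a|$ exceeds $1.7$, the map $T$ has a contracting local inverse on a complex neighborhood of $0$. On that neighborhood define an analytic chart $\Psi(\ell,z)=(L,\zeta)$ by
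$$L=\ell+\sum_{t\ge1}\log\frac{\gamma}{\mu_0(T^{-t}z)},\qquad \zeta_a=z_a\prod_{t\ge1}\frac{\Lambda_a}{\mu_a(T^{-t}z)}.$$
It agrees with the identity to first order along $z=0$. It also satisfies $\Psi\Phi_0=\mathcal L\Psi$, where $\mathcal L(L,\zeta)=(L+\log\gamma,(\Lambda_a\zeta_a)_a)$.

For large $t$ put $X_t(\eta,\zeta)=\Psi^{-1}\mathcal L^{-t}(\eta,\zeta)$, and continue by $X_{t-1}=\Phi_0X_t$ down to $X_{-1}$. Thus the index $t$ counts down to the end of a passage. There is a number $\zeta_*\ne0$, independent of $j$, such that $X_t(0,\zeta_*e_j)$ has $z=w_te_j$ for every $t\ge0$. All the $X_t$ are analytic on one complex neighborhood of $(0,\zeta_*e_j)$. By Lemma 3,
$$X_{-1}(0,\zeta_*e_j)=(\log\kappa,0),\qquad \kappa=\gamma\prod_{t\ge0}\frac{\mu_0(w_te_j)}{\gamma}=\gamma^{-1/8}. \tag{3}$$

### 3.2 Controlling a Passage

Fix $j\in\{1,\dots,8\}$. Let $j^+$ be its cyclic successor in this set, and let $N_j=N/(7+j)$. Call an index $a\ge1$ *idle* if $a\notin\{j,j^+,y,u\}$.

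Let $\mathcal Q_j$ be the space of real quadratic forms that are invariant under changing the sign of any one idle coordinate, and under changing the signs of $x_y$ and $x_u$ together. For forms $q_{j,i}\in\mathcal Q_j$, put
$$P_j^\epsilon(x)=\sum_{i=1}^{88}\epsilon^i\,x_j^{\,iN_j}\,q_{j,i}(x).$$

**Lemma 4 (Passage Map)** *For large $N$ and any choice of the $q_{j,i}$, there is an analytic map $G(\epsilon,\zeta)=(G_0,\dots,G_{m-1})$, depending on $j$, such that*
$$\Psi\,\Phi_{P_j^\epsilon}^{D+1}X_D(\eta,\zeta)=(\eta,0)+G(\epsilon e^{N_j\eta},\zeta)+O(2^{-DN_j/2}), \tag{4}$$
*uniformly for $D\ge0$ and $(\epsilon,\eta,\zeta)$ near $(0,0,\zeta_*e_j)$. The intermediate points $Z_t=\Phi_{P_j^\epsilon}^{D-t}X_D$ satisfy $|Z_t-X_t|=O(|\epsilon|2^{-tN_j})$.*

*Proof.* Let $U_t$ be the complex ball of radius $c9^{-t}$ about $X_t$, with $c$ small. On these balls $\Phi_0$ has a Lipschitz constant $E\ge1$ that is independent of $N$. Other constants in this proof may depend on $N$ and on the forms.

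On $U_t$ we have $|e^\ell|\le C\gamma^{-t}$ and $|z_j|\le CM^{-t}$. The $i$th term of $P_j^\epsilon$ changes $e^{-\ell}b$ by $\epsilon^ie^{p\ell}$ times a polynomial vector in $z$ divisible by $z_j^{p-1}$, where $p=iN_j$. For large $N$ we have $\gamma^{-p}M^{-(p-2)}\le2^{-p}$. Therefore
$$\|\Phi_{P_j^\epsilon}-\Phi_0\|_{C^1(U_t)}\le C|\epsilon|2^{-tN_j}.$$
In particular, for small $\epsilon$ the perturbed map has Lipschitz constant $2E$ on $U_t$.

Take $N$ so large that $2E\le2^{N_j/2}$. Descending induction on
$$|Z_{t-1}-X_{t-1}|\le E|Z_t-X_t|+C|\epsilon|2^{-tN_j}$$
gives $|Z_t-X_t|\le C|\epsilon|2^{-tN_j}$. For small $\epsilon$ this keeps $Z_t$ within half the radius of $U_t$.

The orbits started at indices $D+1$ and $D$ differ by $O(2^{-DN_j})$ at index $D$. Hence they differ by $O((2E)^D2^{-DN_j})=O(2^{-DN_j/2})$ at index $-1$. So the left side of (4) converges uniformly, at that rate, to an analytic map. Its dependence on $\eta$ follows from the identity $\Phi_{P_j^\epsilon}(e^\eta x)=e^\eta\Phi_{P_j^{\epsilon'}}(x)$, where $\epsilon'=\epsilon e^{N_j\eta}$. □

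From now on, $G_a$ and $\partial_cG_a=\partial G_a/\partial\zeta_c$ written without arguments are evaluated at $\zeta=\zeta_*e_j$. They are real power series in $\epsilon$.

The map $G$ commutes with the sign changes defining $\mathcal Q_j$. Hence $G_a=0$ for $a\notin\{0,j,j^+\}$. For the same reason its Jacobian splits into blocks indexed by $\{0,j,j^+\}$, by $\{y,u\}$, and by the individual idle indices.

We call the following series the *outputs*:
$$G_0,\quad G_j,\quad G_{j^+},\quad \partial_jG_{j^+},\quad\partial_{j^+}G_{j^+},\quad \partial_yG_y,\quad \partial_aG_a\ \ (a\text{ idle}),$$
together with $\partial_uG_y$ if $j$ is odd, or $\partial_yG_u$ if $j$ is even.

**Lemma 5 (Free Choice of Outputs)** *Let $N$ be large and $1\le i\le88$. The coefficient of $\epsilon^i$ in $G(\epsilon,\zeta)$ depends only on $q_{j,1},\dots,q_{j,i}$. Given the first $i-1$ forms, we can choose $q_{j,i}$ so that the coefficients of $\epsilon^i$ in the outputs take any prescribed real values.*

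*Proof.* Put $p=iN_j\ge N/15$. Expand the left side of (4) in $\epsilon$ at $\eta=0$ and let $D\to\infty$. The coefficient of $\epsilon^i$ is a function of the earlier forms, plus the first variation of the unperturbed passage under the perturbation $x_j^pq_{j,i}$. It suffices to show that this variation maps $\mathcal Q_j$ onto the space of output values.

In this proof, constants are independent of $N$. The derivatives of $X_t$, and the first two derivatives of $\Phi_0$ and $\Psi$ along the returning orbit, have such bounds, because the formulas of Section 3.1 converge uniformly up to $\gamma=1$.

Let $x^*$ be the point $X_0(0,\zeta_*e_j)$ in Cartesian coordinates. Its only nonzero entries are $x_0^*$ and $x_j^*$, and their moduli are bounded above and away from zero. Normalize the perturbation as $W=(x_j/x_j^*)^pq$, and put $\pi=H\nabla W$. The first variation of a single step is
$$H\big[k(x)\pi(x)+(\nabla k(x)\cdot\pi(x))\,x\big]. \tag{5}$$
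The total variation is the sum of the contributions from the steps at $X_t$, $t\ge0$.

*The steps $t\ge1$.* By Lemma 3, the returning orbit has $|x_j|\le3^{-t}|x_j^*|$ at index $t$. That step contributes at most $C^tp^23^{-t(p-2)}\|q\|$ to any output. The sum over $t\ge1$ is $O(p^23^{-p})\|q\|$.

*The step $t=0$: values.* Since $k$ is homogeneous of degree zero, $\nabla k(x^*)\cdot x^*=0$. The bracket in (5) is therefore $k(x^*)I$ plus a square-zero matrix, applied to $\pi(x^*)$. So the variations of $G_0,G_j,G_{j^+}$ are an invertible linear function of $\partial_0W,\partial_jW,\partial_{j^+}W$ at $x^*$. The inverse has norm $O(p^2)$, because $\|H^{-1}\|=O(N)$.

*The step $t=0$: derivatives.* Let $a\notin\{0,j\}$. The chart has the form $\zeta_a=x_ah_a(x)$, with $h_a=1/\kappa$ at $\Phi_0(x^*)$. By (5), the variation of $G_a$ is
$$kH_a\,h_a(\Phi_0(x))\,\pi_a+x_a\,l_a(x)\cdot\pi,\qquad x=X_0(0,\zeta),$$
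where $l_a$ is smooth and bounded. Note that $x_a^*=0$.

For $c\ge1$ we have $\partial x/\partial\zeta_c=\beta_ce_c+\beta_c'x^*$ at $\zeta_*e_j$, where $\beta_c'$ is bounded and
$$\beta_c=x_0^*\prod_{t\ge1}\frac{\partial_cT_c(w_te_j)}{\Lambda_c}.$$
The factors are bounded away from zero, by Lemma 3 for $c\neq u$ and by $\mu_u>1$ for $c=u$. They also equal $1+O(9^{-t})$. Hence $|\beta_c|\ge1/C$.

Using the homogeneity of $\pi$, we find that the variation of $\partial_cG_a$ equals
$$\kappa^{-1}k(x^*)H_a^2\,\beta_c\;\partial_a\partial_cW(x^*)$$
plus a linear function of $\nabla W(x^*)$ of norm $O(p)$. Different derivative outputs involve different unordered pairs $\{a,c\}$. We can therefore solve for the required first and second derivatives of $W$ at $x^*$.

*The step $t=0$: choice of $q$.* By Euler's identity, prescribing $\partial_0W(x^*)$ amounts to prescribing $W(x^*)$. On the hyperplane $x_0=x_0^*$, take the quadratic polynomial with the required value and derivatives, and with all unspecified derivatives zero. Multiply it by $(x_j/x_j^*)^{-p}$, take the second-order Taylor polynomial at $x^*$, and homogenize. This gives the desired $q\in\mathcal Q_j$, and increases norms by a factor $O(p^2)$.

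Thus the contribution of $t=0$ has a right inverse whose norm is polynomial in $p$. The remaining contribution is exponentially small in $p$. Their sum is onto for large $N$. □

### 3.3 Choice of the Coefficients

Put $\phi_j(\epsilon)=\partial_jG_0$, where $G$ is the map of passage $j$. We first check that $\phi_j(0)\neq0$. On axis $j$, as in (3),
$$G_0(0,\zeta_je_j)=\log\gamma+\sum_{t\ge0}\log(\mu_0/\gamma)+O(|\zeta_j-\zeta_*|^2),$$
where the $t$th term is evaluated at $X_t(0,\zeta_je_j)$. By Lemma 3, $z_j^2$ at each $X_t$, $t\ge0$, has positive derivative with respect to $\zeta_j^2$. Also $\mu_0$ has positive derivative with respect to $z_j^2$. So the derivatives of all terms have the same strict sign, and $\phi_j(0)\ne0$.

Let $\nu_j=3\zeta_*N_j$. Let $d_j=1$ for $j\le7$ and $d_8=-1/M$. Define
$$\psi_j=-\Big(\nu_j+\frac1{\phi_{j+1}}\Big)\Big(\phi_j+\frac1{\nu_{j-1}}\Big)\quad(j=2,6),\qquad\psi_j=0\ \text{ otherwise}.$$
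We impose the following congruences modulo $\epsilon^{89}$:
$$\begin{aligned}
&G_0\equiv\log\kappa,\qquad G_j\equiv0,\qquad G_{j^+}\equiv d_j\zeta_*\epsilon^3,\qquad \partial_aG_a\equiv0\quad(a\text{ idle}),\\
&\partial_jG_{j^+}\equiv d_j\epsilon^3(\nu_j\phi_j+\psi_j),\qquad \partial_{j^+}G_{j^+}\equiv d_j\epsilon^3\nu_j\,\partial_{j^+}G_0,\\
&\partial_cG_y\equiv\epsilon\,\partial_cG_u\quad(c=y,u;\ j\text{ odd}),\qquad \partial_yG_a\equiv-\epsilon\,\partial_uG_a\quad(a=y,u;\ j\text{ even}).
\end{aligned}\tag{6}$$

The left sides are exactly the outputs. The congruences hold at $\epsilon=0$, by (3), because $DT$ is diagonal on axis $j$, and because $\mu_a(w_0e_j)=0$ for all $a\ge1$ other than $u$. Every nonconstant right side has a factor $\epsilon$, so its coefficient of order $i$ involves only coefficients of lower order. Lemma 5 therefore solves (6) one order at a time. We treat $j=3$ before $j=2$, and $j=7$ before $j=6$. This fixes all the forms $q_{j,i}$.

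Now let $n$ be a large even integer. Put $\epsilon=\Lambda^{-n}$, $D_j=n$ for $j\le7$, and $D_8=n+1$. Then $(-M)^{D_j}=1/(d_j\epsilon^3)$. Define the return map $R_j$, which sends $\delta=(\eta,\zeta-\zeta_*e_j)$ to $\delta'=(\eta',\zeta'-\zeta_*e_{j^+})$, by
$$\eta'=\eta+G_0(\epsilon e^{N_j\eta},\zeta)-\log\kappa,\qquad \zeta_a'=\Lambda_a^{D_j}\,G_a(\epsilon e^{N_j\eta},\zeta). \tag{7}$$

**Lemma 6 (Contraction over Eight Passages)** *Let $C$ be fixed and $n$ sufficiently large. Suppose that $|\delta^1|<\epsilon^{33}$ and that $|\delta^{j+1}-R_j(\delta^j)|\le C\epsilon^{86}$ for $1\le j\le8$. Then $|\delta^9|<\epsilon^{66}$. At each intermediate step, $|\delta^j|<\epsilon$.*

*Proof.* Let $B_j$ be the Jacobian of $R_j$ at $0$, computed with each output replaced by its right side in (6). Taylor's theorem gives $\|B_j\|=O(\epsilon^{-3})$ and
$$\delta^{j+1}=B_j\delta^j+O\big(\epsilon^{-3}(|\delta^j|^2+\epsilon^{89})\big). \tag{8}$$
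We claim that $B_4B_3B_2B_1=B_8B_7B_6B_5=0$.

On the block $\{y,u\}$, the last line of (6) shows that the image of $B_1$ lies in the span of $(1,\epsilon)$, and that $B_2$ annihilates this vector.

On the other coordinates, $B_j$ acts by
$$\eta'=\eta+\phi_j\delta_j+(\partial_{j^+}G_0)\,\delta_{j^+},\qquad \delta'_{j^+}=\nu_j\eta'+\psi_j\delta_j,\qquad\delta'_a=0\quad(a\text{ idle}),$$
and $\delta_j'$ is a linear function of $\delta_j$ and $\delta_{j^+}$. Follow an arbitrary vector through the four maps.

- After $B_1$ we have $\delta_3=0$ and $\eta=\xi/\nu_1$, where $\xi$ denotes the value of $\delta_2$.
- After $B_2$ we have $\delta_4=0$, $\eta=(\phi_2+1/\nu_1)\xi$ and $\delta_3=\nu_2\eta+\psi_2\xi=-\eta/\phi_3$.
- After $B_3$ we have $\eta=\delta_4=\delta_5=0$.
- The only coordinate that can still be nonzero is $\delta_3$. It is idle for $B_4$, which removes it.

The same computation applies to $B_5,\dots,B_8$, and the claim follows.

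Suppose $|\delta^1|<\epsilon^p$ with $33\le p\le44$. By (8) and induction, $|\delta^j|=O(\epsilon^{p-3(j-1)})$ for $j\le4$. The linear term of $\delta^5$ vanishes, so
$$|\delta^5|=O\Big(\sum_{j=1}^4\epsilon^{-3(4-j)}\,\epsilon^{-3}\,\epsilon^{2p-6(j-1)}\Big)=O(\epsilon^{2p-21}).$$
For large $n$ this is less than $\epsilon^{2p-22}$. Apply this estimate with $p=33$ to the first four passages, and with $p=44$ to the last four. □

### 3.4 The Attracted Sets

Put $J=N^2$ and define
$$f(\theta)=\tfrac12\theta^TH\theta+\sum_{j=1}^8P_j^{\epsilon_j}(H\theta),\qquad\epsilon_j=\gamma^{(j-1)N_j/8}.$$
This polynomial does not depend on $n$. It has a nondegenerate saddle at $0$, with Hessian $H$.

**Theorem 7 (Open Sets Attracted to a Saddle)** *There are nonempty open sets $\Omega_n\subset\mathbb R^m$, defined for large even $n$, with the following property. Let $F$ be a smooth function and $A$ a symmetric matrix field such that, for $|\theta|\le1$,*
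$$|\nabla F(\theta)-\nabla f(\theta)|\le C_*|\theta|^{J+1},\qquad\|A(\theta)-\sigma A_0\|\le C_*|\theta|^J. \tag{9}$$
*If $n$ exceeds a threshold depending on $(F,A)$ only through $C_*$ and $\sigma$, then every orbit of (2) that starts in $\Omega_n$ stays within $O(\gamma^{7n})$ of $0$ and converges to $0$. In particular, this holds for $F=f$, $A=A_0$ and $\sigma=1$.*

*Proof.* Put $\rho_{n,j}=\gamma^{(7+j)n-(j-1)/8}$. Say that $x$ is at *stage $(n,j)$ with error $\delta$* if
$$x/\rho_{n,j}=X_D\big((0,\zeta_*e_j)+\delta\big),$$
where $D=n$ for $j\ge2$ and $D=n/2+1$ for $j=1$. The stage after $(n,j)$ is $(n,j+1)$ if $j\le7$, and $(2n,1)$ if $j=8$. In both cases the next stage has $D=D_j$ and scale $\rho_{n,j}\,\kappa\,\gamma^{D_j}$.

Let $\Omega_n$ consist of those $\theta$ for which $H\theta$ is at stage $(n,1)$ with real error $|\delta|<\Lambda^{-33n}$. It is open and nonempty, because $X_D$ is a diffeomorphism onto its image for large $D$.

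Consider a point at stage $(n,j)$ with $|\delta|<\epsilon=\Lambda^{-n}$, and work with the rescaled variable $x/\rho_{n,j}$. Since $\epsilon_j\rho_{n,j}^{N_j}=\epsilon$, this rescaling turns $\Phi_{P_j^{\epsilon_j}}$ into $\Phi_{P_j^\epsilon}$. We compare the next $D+1$ true steps with the orbit $Z_t$ of Lemma 4.

Take any real point within $\epsilon^{89}$ of $Z_t$, where $0\le t\le D$. It lies in $U_t$, and its coordinates $z_i$ with $i\ne j$ are $O(\epsilon)$. Before rescaling, its norm is $O(\rho_{n,j}\gamma^{-D})=O(\gamma^{7n})$. At such a point the true step differs from $\Phi_{P_j^\epsilon}$ in two ways.

- The terms $P_i^{\epsilon_i}$ with $i\ne j$ contribute $O(|z_i|^{N_i-1})=O(\epsilon^{N/15-1})$.
- The remainders in (9) contribute $O(\gamma^{7nJ})=O(\epsilon^{7N})$.

By induction along the passage, the accumulated difference is $O((2E)^{n+1}\epsilon^{N/15-1})$. Because $E$ is independent of $N$, this is $o(\epsilon^{89})$ when $N$ is large, which also justifies the induction. The error in (4) is $O(2^{-nN/60})=O(\epsilon^{89})$.

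After $D+1$ steps, the true orbit therefore has chart coordinates $(\eta,0)+G(\epsilon e^{N_j\eta},\zeta)+O(\epsilon^{89})$. Change to the next scale and apply $\mathcal L^{D_j}$. By (7), the orbit is at the next stage with error $R_j(\delta)+O(\epsilon^{86})$.

Lemma 6 now shows that eight passages carry $\Omega_n$ into $\Omega_{2n}$, and that the orbit has norm $O(\gamma^{7n})$ throughout. Repeating the argument for $2n,4n,\dots$ proves the theorem. □

## 4 Application to KML Estimation

Theorem 7 constrains only finitely many derivatives of $F$ and $A$ at the origin. We now match those derivatives with regression data.

Fix $K$ as in Definition 1, and fix $\sigma\in(0,1]$. Since $K$ is not concave, there is a point $r_*$ with $K''(r_*)>0$. There $\omega(r_*)>0$, because $K''=-\omega-r\omega'$ vanishes at every zero of the nonnegative function $\omega$. Put $\vartheta=K''(r_*)/\omega(r_*)$.

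In Section 3, choose $\alpha$ and $N$ so that also $\sigma\alpha>\max(9,1/\vartheta)$ and $1-\gamma<\sigma$. The diagonal entries of $(\sigma A_0)^{-1}H$ then lie in $(-1,\vartheta)$. Equivalently, there are positive definite diagonal matrices $\Delta_1,\Delta_2$ with
$$H=-\Delta_1+\vartheta\Delta_2,\qquad\sigma A_0=\Delta_1+\Delta_2. \tag{10}$$

By the *jet* of $(F,A)$ we mean the derivatives at $0$ of $F$ of orders $1,\dots,J+1$ and of $A$ of orders $0,\dots,J-1$. One observation contributes a jet $V(\mathbf t,Y)$ with components
$$(-1)^dK^{(d)}(Y)\,\mathbf t^{\otimes d}\quad(1\le d\le J+1),\qquad(-1)^d\omega^{(d-2)}(Y)\,\mathbf t^{\otimes d}\quad(2\le d\le J+1).$$
Let $\mathcal V$ be the corresponding direct sum of spaces of symmetric tensors, and let $\mathcal C\subset\mathcal V$ be the convex cone generated by all $V(\mathbf t,Y)$. The jet $v_*$ of $(f,\sigma A_0)$ belongs to $\mathcal V$.

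**Lemma 8 (Matching a Jet)** *The point $v_*$ is interior to $\mathcal C$. Every interior point of $\mathcal C$ equals $\bar w\sum_iV(\mathbf t_i,Y_i)$ for some $\bar w>0$ and some finite list of observations with $\mathbf t_i\neq0$, such that the vectors $\partial_YV(\mathbf t_i,Y_i)$ span $\mathcal V$.*

*Proof.* We first show that, for $d\ge3$ and real $a,c$,
$$aK^{(d)}+c\,\omega^{(d-2)}\ge0\ \text{ on }\mathbb R\quad\Longrightarrow\quad a=c=0. \tag{11}$$
The function $\chi(r)=aK'(r)+c\int_0^r\omega$ is bounded, by (1). Its derivative of order $d-2\ge1$ is monotone. The limits of that derivative at $\pm\infty$ must be zero, since $\chi$ is bounded, so it vanishes identically. Thus $\chi$ is a bounded polynomial, hence constant. Since $\chi(\infty)-\chi(-\infty)=c\int\omega$, we get $c=0$, and then $a=0$.

Suppose $v_*$ is not interior. Then some nonzero linear functional is nonnegative on $\mathcal C$ and nonpositive at $v_*$. Its value at $V(\mathbf t,Y)$ has the form
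$$a_1(\mathbf t)K'(Y)+\sum_{d=2}^{J+1}\big[a_d(\mathbf t)K^{(d)}(Y)+c_d(\mathbf t)\,\omega^{(d-2)}(Y)\big],$$
where $a_d$ and $c_d$ are homogeneous polynomials of degree $d$. Scaling $\mathbf t$ to infinity and applying (11) removes the degrees $d\ge3$, from the top down. Scaling $\pm\mathbf t$ to zero removes degree one.

Taking $Y=0$ and $Y=r_*$ now shows that the quadratic forms $c_2-a_2$ and $c_2+\vartheta a_2$ are positive semidefinite. They are not both zero. Identifying them with matrices and using (10), the value of the functional at $v_*$ is
$$\mathrm{tr}\big((c_2-a_2)\Delta_1\big)+\mathrm{tr}\big((c_2+\vartheta a_2)\Delta_2\big)>0.$$
This is a contradiction, so $v_*$ is interior.

A functional that annihilates every $\partial_YV(\mathbf t,Y)$ does so degree by degree. It is therefore zero, by (11) and $K''\not\equiv0$. Choose finitely many observations, with $\mathbf t\ne0$, whose vectors $\partial_YV$ span $\mathcal V$.

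An interior point $v$ stays in $\mathcal C$ after we subtract small positive multiples of the jets of these observations. Hence $v$ is a positive combination of jets that includes them. By the implicit function theorem, we can move the weights to nearby rational numbers and restore the sum by adjusting the $Y_i$. Repeating observations then makes all weights equal. □

The last step is a standard device from the theory of averaging sets [12].

**Theorem 9 (Parametric Mean Shift Attracted to a Saddle)** *Let $K$ be a smooth kernel with a convex profile, let $m\ge11$, and let $\sigma\in(0,1]$. There is a finite data set, with distinct sites $\mathbf t_i\in\mathbb R^m$ and mean zero, for which $0$ is a nondegenerate saddle of $F$, the matrix $A(0)$ is positive definite, and the following hold.*

1. *Every neighborhood of $0$ contains a nonempty open set of starting points from which the gradient iteration (2) stays in that neighborhood and converges to $0$.*
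2. *Suppose $\sigma=1$, and let a probability density on $\mathbb R^m$ and a number $p_0<1$ be given. The data can be chosen so that, in addition, a start drawn from that density converges to $0$ with probability greater than $p_0$.*
3. *If $K$ is analytic, then on the data of item 1 or item 2 the least squares iteration converges to $0$ only from a null set.*

*Proof.* (1) Apply Lemma 8 to $v_*$. Move the sites slightly so that all the points $\pm\mathbf t_i$ are distinct, and restore the jet by adjusting the $Y_i$. Then adjoin the observations $(-\mathbf t_i,-Y_i)$. This doubles $F$ and $A$ and makes the mean zero. After multiplication by a common positive constant, $(F,A)$ has jet $v_*$. Taylor's theorem gives (9), and Theorem 7 applies.

(2) We add a shallow quadratic that sends most distant points into $\Omega_n$ in one step. A quadratic is used in a similar way in [5, Remark 6]. Here the target is open, so the step need not be exact.

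Consider the pair
$$Q=\Big(-\frac c2|\theta-\theta^\dagger|^2,\ cI\Big).$$
Fix $c>0$ so small that, for $\theta^\dagger=0$, the point $v_*$ minus the jet of $Q$ is interior to $\mathcal C$. Represent that point by Lemma 8, and call the resulting observations the *core*. For every small $\theta^\dagger$, a small adjustment of the core values $Y_i$ makes the sum of $Q$ and the core, weighted by $\bar w$, have jet $v_*$.

A single constant $C_*$ works in (9) for all pairs that have jet $v_*$ and are close, in $C^{J+2}$ on the unit ball, to the sum with $\theta^\dagger=0$. Additive constants in $F$ are ignored here. We may therefore fix a large $n$ that is valid for all these pairs, and then take $\theta^\dagger\in\Omega_n$.

Let $\Theta$ have the given density. Almost surely it is orthogonal to no core site. By (1), at $\theta=\lambda\Theta$ with $\lambda\to\infty$, we have
$$b=-c(\theta-\theta^\dagger)+O(\lambda^{-1}),\qquad A=cI+O(\lambda^{-2}).$$
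The first iterate is thus $\theta^\dagger+O(\lambda^{-1})$. Fix $\lambda$ so large that this iterate lies in $\Omega_n$ with probability greater than $p_0$.

Next, replace $Q$ by $l$ copies of each of the $m$ observations $(\tau e_a,\tau\theta_a^\dagger)$, where $\bar w\,l\,\tau^2\omega(0)=c$. As $l\to\infty$, their contributions to $\bar wb$ and $\bar wA$ converge to those of $Q$, with all derivatives, uniformly on compact sets. Separate the sites as in item 1 and restore the jet by adjusting the core values. These changes can be made so small that the convergence is preserved.

Since $\Omega_n$ is open, Fatou's lemma shows that for large $l$ the first iterate still lies in $\Omega_n$ with probability greater than $p_0$. From there Theorem 7 gives convergence to $0$. Finally, adjoin the reflected observations and multiply all sites by $\lambda$. This last change conjugates the iteration by $\theta=\lambda\Theta$, so the start now has the given density.

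(3) If $K$ is analytic, then $\omega>0$ everywhere, since otherwise $\omega$ would vanish on a half-line. The sites span $\mathbb R^m$, so $A(\theta)$ is always positive definite and the least squares map is analytic on $\mathbb R^m$.

Its Jacobian at $0$ is $I+(\sigma A_0)^{-1}H$. This matrix has positive eigenvalues, one of them greater than $1$. The Jacobian determinant is analytic and not identically zero, so it is nonzero almost everywhere. By [5, Theorem 2], a $C^1$ map whose Jacobian is invertible almost everywhere converges to a fixed point with an eigenvalue of modulus greater than $1$ only from a null set. □

Item 2 also defeats any prescribed number of independent restarts from the given density, since $p_0$ can be taken close to $1$. The example can be placed on an ordinary two-dimensional image as well. The model of [1] allows arbitrary basis functions $\mathbf g$, so we may assign one pixel to each observation and choose $m$ polynomials that interpolate the vectors $\mathbf t_i$ at those pixels.

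## 5 Conclusions

With eleven or more parameters, the gradient form of parametric mean shift admits no guarantee of almost sure avoidance of nondegenerate saddles that holds for all data. This is so for every smooth kernel with a convex profile and every fixed damping factor. For analytic kernels, the least squares form avoids the saddle in our examples, so on these data the failure is caused by the step rule.

The data satisfy finitely many exact equations, and we have not estimated how many observations they need. We have not determined whether the phenomenon occurs with fewer than eleven parameters, in particular for plane fitting in range images, or whether it can survive a random perturbation of the data.
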